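# The Minimax Risk of Censored Demand Estimation in Retail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately Poisson demand rates at $N$ stores over $T$ periods can be recovered from censored, partly reported sales in the latent variable model of Amjad and Shah. The minimax mean squared error is the value of an explicit linear program, up to factors that depend only on the latent dimension. This holds under a mild condition on $T$ whenever a constant fraction of the cells is unreported or stocked appreciably below peak demand. The result is non-asymptotic, is uniform in the peak demand, the Lipschitz constant and the stock distribution, and allows stock to react to past sales. It yields the optimal rate and the price of censoring for large panels, and a necessary and sufficient condition for consistency as demand grows. We also give a polynomial-time estimator whose rate is at most the square of the original one.

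## 1 INTRODUCTION

### 1.1 Background

Suppose a hardware store begins the week with two snow shovels and sells both. Its records look the same whether two customers wanted a shovel or twenty did. Demand may be different next week, so the store cannot repeat the measurement.

Amjad and Shah [1] address this by pooling similar stores and similar weeks. In their model the demand rates are at most $\lambda^*$ and depend in a Lipschitz way on $d$-dimensional hidden features. Each sales figure is reported with probability $p$. For $p\ge N^{-1+\varepsilon}$ and large $N\le T$, their Theorem 4.3 states that

$$MSE(\hat\Lambda)\le c_1\,e^{2\lambda^*}\,\frac{N^{-1/(d+2)}}{\sqrt p}. \tag{1}$$

This bound does not improve with a longer history or with fuller shelves, and it comes with no lower bound. We ask what should replace it.

### 1.2 Setup and Contributions

Let $\mathcal L$ be the set of $N\times T$ matrices $\Lambda=[h(\theta_i,\rho_j)]$, where $\theta_i,\rho_j\in[0,1]^d$ are arbitrary and $h:[0,1]^{2d}\to[0,\lambda^*]$ is $L$-Lipschitz in the Euclidean norm. We take $N\le T$ and $\lambda^*\ge1$.

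Cell $(i,j)$ has demand $Y_{ij}\sim\mathrm{Poisson}(\lambda_{ij})$, stock $C_{ij}\in\{0,1,\dots\}$ and report indicator $O_{ij}\sim\mathrm{Bernoulli}(p)$. Put $S_{ij}=O_{ij}C_{ij}$ and $X_{ij}=\min(Y_{ij},S_{ij})$. An estimator may use all the $O_{ij},C_{ij},X_{ij}$.

We improve (1) in three ways.

*Matching bounds.* Theorem 4.3 identifies the minimax risk jointly in $N,T,p,L,\lambda^*$ and the stock distribution. For example, with one unit on every shelf, $p=1$ and $N=T$ large, the risk has order

$$\frac{e^{\lambda^*}\log N}{N}+\Big(\frac{L^{2d}e^{\lambda^*}}{N^2}\Big)^{1/(d+1)},$$

with constants depending on $d$ alone.

*Adaptive stock.* The upper bounds allow an unknown stocking policy that depends on $\Lambda$ and on the past. Our estimators need only the sales and a sold-out flag.

*Efficient estimation.* Under the assumptions of [1], a convex program attains the rate $(Np)^{-2/(d+2)}$. Its exponential factor is $e^{2\lambda^*/(d+2)}$, and this factor disappears when stock tracks demand (Theorem 4.6).

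### 1.3 Notations

Write $\pi_x(\lambda)=e^{-\lambda}\lambda^x/x!$. Let $P_{\lambda,s}$ be the law of $\min(Y,s)$ for $Y\sim\mathrm{Poisson}(\lambda)$. Its squared Hellinger distance and Fisher information are

$$H_s(\lambda,\mu)=1-\sum_x\sqrt{P_{\lambda,s}(x)P_{\mu,s}(x)},\qquad I_s(\lambda)=\sum_{x<s}\pi_x(\lambda)\Big(1-\frac x\lambda\Big)^2+\frac{\pi_{s-1}(\lambda)^2}{\mathbb P_\lambda(Y\ge s)},$$

with $I_0=0$. In particular $I_1(\lambda)=1/(e^\lambda-1)$.

We set $b=\min(L,\lambda^*)$, $\delta_k=2^{-k}b$ and $MSE(\hat\Lambda)=\mathbb E\|\hat\Lambda-\Lambda\|_F^2/(NT)$. The operator, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript $d$ allows dependence on $d$.

### 1.4 Organization

Section 2 places the results in the literature. Section 3 defines the estimators, Section 4 states their guarantees, and Section 5 proves the minimax results. Section 6 lists what remains open. Appendix A analyzes the convex program.

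## 2 RELATED WORK

### 2.1 Censored demand estimation

Estimation of a single Poisson rate from sales goes back at least to Conrad [5]. Recent work quantifies the value of censored data for inventory decisions [11, 16], but does not estimate a matrix of rates.

The closest work is [1]. It first estimates $\mathbb E\min(Y_{ij},C_{ij})$ by singular value thresholding [4] and then inverts the censored mean. The first step averages over the stock, while the second uses the realized stock, and the two disagree when stock is random. For instance, let all rates equal $1$ and let the stocks be i.i.d. uniform on $\{1,2\}$. Even an exact first step then underestimates the rate by a fixed amount wherever $C_{ij}=2$. So (1) should be read as a guarantee for non-random stock. Our results cover random stock as well.

### 2.2 Matrix completion and graphon estimation

Without censoring, better rates than (1) are known. Xu [24] obtains $(Np)^{-2/(d+2)}$ by singular value thresholding. Minimax rates for $d=1$ appear in [9, 10, 13, 24]. Rectangular Poisson matrices are treated in [7], and nearest neighbor methods for general $d$ in [20]. Computational lower bounds are given in [17].

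The exponents of $N,T,p$ in Corollary 4.4 and Theorem 4.6 come from the same bias–variance trade-offs as in those papers, and we do not claim them as new. Our contribution is the sharp dependence on censoring, at finite sample sizes and under adaptive stocking. Applying the least squares bound of [9] to the indicators $\mathbf 1\{Y_{ij}=0\}$ and inverting still costs $e^{2\lambda^*}$. Similar worst-case link constants appear in one-bit matrix completion [6].

### 2.3 Estimation by testing

Our first estimator belongs to the Le Cam–Birgé family of test-based procedures [3]. It uses the min–max form of [2] and least favorable pairs in the spirit of Huber [12]. The function $H$ below plays the role of the Hellinger modulus of [8]. Splitting the lower bound into unknown features and unknown function values follows [10]. What we add is to run the tests at all scales at once, and to show that the resulting constraints describe the risk from both sides.

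The convex estimator uses standard nuclear norm arguments [15, 19]. Its loss resembles the interaction screening objective [23].

## 3 ALGORITHM

The estimator $\hat\Lambda$ uses $d,L,\lambda^*$. It needs neither $p$ nor the stock distribution. Let $\bar k=\lceil\log_2N\rceil$.

**Step 1. Discretizing.** For $0\le k\le\bar k$, take a smallest set $\mathcal N_k\subset\mathcal L$ such that each $A\in\mathcal L$ has an approximant $A^{(k)}\in\mathcal N_k$ with $\|A-A^{(k)}\|_\infty\le\delta_k$. Fix these approximants and put $w_k=\log|\mathcal N_k|+k+1$.

**Step 2. Comparing.** Given $A,B\in\mathcal N_k$, discard the cells where $|A_{ij}-B_{ij}|\le2\delta_k$. In every other cell, move each of $A_{ij},B_{ij}$ toward the other by $\delta_k$, obtaining $A'_{ij},B'_{ij}>0$. Summing over those cells, set

$$Q_k(A,B)=\frac12\sum\log\frac{P_{B'_{ij},S_{ij}}(X_{ij})}{P_{A'_{ij},S_{ij}}(X_{ij})}=-Q_k(B,A).$$

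**Step 3. Selecting.** Let $\hat\Lambda\in\mathcal L$ minimize

$$\Phi(A)=\max_{k\le\bar k}\ \max_{B\in\mathcal N_k}\ \big[Q_k(A^{(k)},B)-w_k\big].$$

Since $\Phi(A)$ depends only on $(A^{(0)},\dots,A^{(\bar k)})$, this is a finite search, though an exponentially large one.

### 3.1 A Convex Alternative

For integers $k\ge0$, define

$$g_k(\mu)=\sum_{m\ge1}\frac{\mu^{m-1}k!}{(k+m)!},\qquad r_k(\mu)=\mu g_k(\mu),$$

so that $\pi_k(\mu)r_k(\mu)=\mathbb P_\mu(Y>k)$. Given a parameter $\Gamma\ge2$, put $M=\Gamma\lambda^*$ and

$$\psi_{ij}(\mu)=\mathbf 1\{X_{ij}<S_{ij}\}\min\{r_{X_{ij}}(\mu),M\}-\sum_{0\le k<X_{ij}}\min\{1,M/r_k(\mu)\}.$$

This function is nondecreasing, so $\Psi_{ij}(\mu)=\int_0^\mu\psi_{ij}$ is convex.

Split the periods into blocks of width between $N$ and $2N$. On each block, minimize

$$\sum_{ij}\Psi_{ij}(A_{ij})+\tau\|A\|_*,\qquad \tau=\alpha\lambda^*\sqrt{\Gamma Np}, \tag{2}$$

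to additive accuracy $1$ over matrices with entries in $[0,\lambda^*]$. Here $\alpha$ is a large absolute constant. Call the result $\tilde\Lambda$. Projected subgradient descent computes it in time polynomial in $N,T,\Gamma,\lambda^*$ and $\max X_{ij}$.

## 4 MAIN RESULT

### 4.1 Operating assumptions

Order the cells by period, and within a period by store. Let $\mathcal F_{ij}$ be generated by the variables $(C,Y,O)$ of the cells before $(i,j)$. Fix a distribution $G$ on $\{0,1,\dots\}$ that is not concentrated at $0$, and let $C\sim G$.

- **(A1)** $\Lambda\in\mathcal L$.
- **(A2)** Given $\mathcal F_{ij}$ and $C_{ij}$, the variables $Y_{ij}\sim\mathrm{Poisson}(\lambda_{ij})$ and $O_{ij}\sim\mathrm{Bernoulli}(p)$ are independent.
- **(A3)** $\mathbb P(C_{ij}\ge s\mid\mathcal F_{ij})\ge\mathbb P(C\ge s)$ for every $s$.

The model of [1] satisfies (A3) with $G$ any common stochastic lower bound for its stock laws, such as the point mass at $1$. We do not need its independence, Lipschitz or boundedness assumptions on stock.

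Let $\mathcal M$ be the infimum over estimators of the supremum of the $MSE$ over all matrices and policies satisfying (A1)–(A3).

### 4.2 Statement of main result

The information that one cell carries about an error of size $\delta$ is measured by

$$H(\delta)=p\,\mathbb E\,H_C(\lambda^*-\delta,\lambda^*).$$

The complexity of $\mathcal L$ per cell at scale $\delta$ is $\beta(\delta)=\beta_1(\delta)+\beta_2(\delta)$, where

$$\beta_1(\delta)=\frac{\log_2(2L/\delta)}N,\qquad \beta_2(\delta)=\frac{K\min(K,N)}{NT},\qquad K=(L/\delta)^d.$$

Define

$$R=\sup\Big\{\sum_{k\ge0}\eta_k\delta_k^2\ :\ \eta_k\ge0,\ \ \sum_k\eta_k\le1,\ \ \sum_{l\le k}\eta_lH(\delta_l)\le\beta(\delta_k)\ \text{ for all }k\Big\}. \tag{3}$$

Here $\eta_k$ represents the fraction of cells with error of order $\delta_k$. The $k$th constraint says that the evidence against errors of size at least $\delta_k$ cannot exceed the complexity at that scale.

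*Upper bound.*

**Lemma 4.1.** *If (A1)–(A3) hold and $T\ge\log(\lambda^*/b)$, then $\min\{MSE(\hat\Lambda),b^2\}\lesssim_dR$.*

*Lower bound.* Put $\kappa=1-H(b/16)$.

**Lemma 4.2.** *Suppose that $d\ge3$ or $T\ge(L^2/\lambda^*)^d$. If the stocks are i.i.d. with law $G$ and independent of demands and reports, then every estimator has $\sup_{\Lambda\in\mathcal L}MSE\gtrsim\kappa^2R$.*

*Combining the bounds.*

**Theorem 4.3.** *Suppose that $T\ge\log(\lambda^*/b)$, and that $d\ge3$ or $T\ge(L^2/\lambda^*)^d$. Then*

$$\kappa^2R\ \lesssim\ \min\{\mathcal M,b^2\}\ \lesssim_d\ R,$$

*and*

$$\kappa\ge\max\Big\{1-p,\ \ \tfrac1{20}\,\mathbb P\big(C\le\tfrac{15}{16}\lambda^*\big),\ \ e^{-b^2/(512\lambda^*)}\Big\}. \tag{4}$$

The two sides match as soon as one term in (4) is bounded below. When $L\ge\lambda^*$ we have $\mathcal M\le b^2$, so the minimum can be dropped. If also $d\ge3$, the theorem holds for all $N\le T$.

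### 4.3 Implications

For large panels, the effect of censoring reduces to one number, $I=\mathbb E\,I_C(\lambda^*)$.

**Corollary 4.4.** *There is $n_0=n_0(d,L,\lambda^*,G)$ such that, for all $T\ge N$ and $p\in(0,1]$ with $Np\ge n_0$,*

$$\mathcal M\asymp_d\frac{\log(Np)}{NpI}+\min\Big\{\Big(\frac{L^{2d}}{NTpI}\Big)^{\frac1{d+1}},\ \Big(\frac{L^d}{TpI}\Big)^{\frac2{d+2}}\Big\}. \tag{5}$$

Fisher information does not describe the risk at all sample sizes. Take $L=\lambda^*$, $1/N\le p\le1/2$, stock $\lceil2\lambda^*\rceil$ and $T\to\infty$. Then $I\asymp1/\lambda^*$, so the right side of (5) has order $\lambda^*\log(Np)/(Np)$. But $\eta_0=1/(Np)$ is feasible in (3), so $\mathcal M\gtrsim(\lambda^*)^2/(Np)$. Here $n_0$ must be exponential in $\lambda^*$, while (3) remains accurate throughout.

Next we let demand outgrow a fixed shelf.

**Corollary 4.5.** *Fix $d,L$ and $s\ge1$, and let $G$ be the point mass at $s$. Along any sequence of problems with $\lambda^*\to\infty$,*

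$$\mathcal M\to0\quad\Longleftrightarrow\quad Np\,(\lambda^*)^{s-1}e^{-\lambda^*}\to\infty.$$

With one unit of stock, consistency is thus possible exactly when $\log(Np)-\lambda^*\to\infty$. The bound (1) can vanish only if $\lambda^*<\log N/(2d+4)$.

Finally, we state the guarantee for the convex program.

**Theorem 4.6.** *Assume (A1) and (A2). Suppose that, for some $\Gamma\ge2$ and $q>0$,*

$$\mathbb P\big(C_{ij}\ge1,\ g_{C_{ij}-1}(\lambda_{ij})\le\Gamma\ \big|\ \mathcal F_{ij}\big)\ge q\quad\text{for all }i,j. \tag{6}$$

*If $N\ge2$ and $Np\ge\Gamma\log^2N$, then*

$$MSE(\tilde\Lambda)\lesssim_d\frac{(\lambda^*)^2}q\Big(\frac{(1+L)^d(\lambda^*)^2\,\Gamma}{Npq}\Big)^{2/(d+2)}.$$

*Condition (6) holds in each of the following cases.*

1. *$\mathbb P(C_{ij}\ge s\mid\mathcal F_{ij})\ge q$ for a fixed $s\ge1$, and $\Gamma\ge\max\{2,1/I_s(\lambda^*)\}$.*
2. *$\mathbb P(C_{ij}\ge\max(1,\lambda_{ij})\mid\mathcal F_{ij})\ge q$, and $\Gamma=2$.*

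In the setting of [1], one may take $q=1$ and $\Gamma=e^{\lambda^*}$. The rate $(Np)^{-2/(d+2)}$ is at most the square of $N^{-1/(d+2)}/\sqrt p$.

## 5 PROVING THE RESULT

### 5.1 Preliminaries

#### 5.1.1 Monotonicity of the censored Poisson family

**Lemma 5.1.**

(a) *$H_s(\lambda,\mu)$ is nondecreasing in $s$ and is at most $1-\exp(-(\sqrt\lambda-\sqrt\mu)^2/2)$.*

(b) *$H_s(\lambda+t,\mu+t)\le H_s(\lambda,\mu)$ for $t\ge0$.*

(c) *If $a>0$ lies between $\lambda$ and $a'$, and $X\sim P_{\lambda,s}$, then*
$$\mathbb E\sqrt{P_{a',s}(X)/P_{a,s}(X)}\le1-H_s(a,a').$$

(d) *In the situation of (c), $H_s(\lambda,a')\ge H_s(a,a')$. In particular $H(\delta)$ is nondecreasing.*

*Proof.* Processing an observation cannot increase Hellinger distance. Truncation therefore gives (a), whose upper bound is the uncensored distance. For (b), add an independent $\mathrm{Poisson}(t)$ variable $Z$ and use $\min(Y+Z,s)=\min(\min(Y,s)+Z,s)$.

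For (c), suppose $\lambda\le a\le a'$; the other case is symmetric. The ratio $\pi_x(a')/\pi_x(a)$ is nondecreasing in $x$. So is $P_{a',s}/P_{a,s}$, since its value at $s$ is an average of the former ratio over $x\ge s$. As $P_{\lambda,s}$ is stochastically increasing in $\lambda$, the expectation is at most its value at $\lambda=a$.

For (d), omit $s$ from the notation and apply Cauchy–Schwarz and (c):

$$\sum_x\sqrt{P_\lambda P_{a'}}\le\Big(\sum_xP_\lambda\sqrt{P_{a'}/P_a}\Big)^{1/2}\Big(\sum_x\sqrt{P_aP_{a'}}\Big)^{1/2}\le1-H_s(a,a').\qquad\square$$

Since $H_s(\lambda,\lambda+t)/t^2\to I_s(\lambda)/8$ as $t\to0$, parts (a) and (b) show that $I_s(\lambda)\le1/\lambda$ and that $I_s$ is nonincreasing.

#### 5.1.2 Growth of $H$ at small scales

Let $\lambda\ge1/2$ and $Z=Y-\lambda$. Then $\mathbb EZ^4=\lambda+3\lambda^2\le5\lambda^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{\lambda/5}$. The positive and negative parts of $Z$ have equal means, so Cauchy–Schwarz yields

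$$\mathbb P_\lambda(Y>\lambda)\ge\tfrac1{20},\qquad\mathbb E(\lambda-Y)_+^2\ge\tfrac\lambda{20}. \tag{7}$$

Also $\pi_{s-1}=\sum_{x<s}\pi_x(1-x/\lambda)$. Applying Cauchy–Schwarz to this sum in the definition of $I_s$ gives

$$I_s(\lambda)\le\frac{\sum_{x<s}\pi_x(\lambda)(1-x/\lambda)^2}{\mathbb P_\lambda(Y\ge s)}. \tag{8}$$

**Lemma 5.2.** *If $0<2\delta'\le\delta\le\sqrt{\lambda^*}/10$, then $H(\delta')/\delta'^2\lesssim H(\delta)/\delta^2$.*

*Proof.* Fix $s\ge1$. We first show that

$$H_s(\lambda-t,\lambda)\gtrsim t^2I_s(\lambda)\qquad\text{for }\lambda\ge\tfrac12,\ \ 0<t\le\sqrt\lambda/10. \tag{9}$$

For $x\le\lambda-2t$, the inequality $\log(1-y)\ge-y-y^2$ on $[0,1/2]$ gives

$$\log\frac{\pi_x(\lambda-t)}{\pi_x(\lambda)}=t+x\log\Big(1-\frac t\lambda\Big)\ge\frac{t(\lambda-x-t)}\lambda\ge\frac t2\Big(1-\frac x\lambda\Big).$$

Hence $2H_s(\lambda-t,\lambda)\ge t^2J/16$, where $J=\sum_{x<s,\ x\le\lambda-2t}\pi_x(\lambda)(1-x/\lambda)^2$.

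If $s-1\le\lambda-2t$, then (7) and (8) give $I_s(\lambda)\le20J$. Otherwise (7) gives

$$J\ge\frac{\lambda/20-4t^2}{\lambda^2}\ge\frac1{100\lambda}\ge\frac{I_s(\lambda)}{100}.$$

This proves (9).

The curve $\lambda\mapsto\sqrt{P_{\lambda,s}}$ has speed $\sqrt{I_s(\lambda)}/2$ in $\ell_2$, and $I_s$ is nonincreasing. Using this, then (9), then Lemma 5.1(d), we get

$$\frac{H_s(\lambda^*-\delta',\lambda^*)}{\delta'^2}\le\frac{I_s(\lambda^*-\delta/2)}8\lesssim\frac{H_s(\lambda^*-\delta,\lambda^*-\delta/2)}{\delta^2}\le\frac{H_s(\lambda^*-\delta,\lambda^*)}{\delta^2}.$$

Now average over $s\sim G$. $\square$

#### 5.1.3 Size of the nets

**Lemma 5.3.** *If $T\ge\log(\lambda^*/b)$, then $w_k\lesssim_dNT\beta(\delta_k)$.*

*Proof.* Put $\delta=\delta_k$, $K=(L/\delta)^d$ and $\ell=\log_2(2L/\delta)\ge k+1$. We use the Kolmogorov–Tikhomirov bound [14]: the $L$-Lipschitz functions on $[0,1]^m$ bounded by $L\sqrt{2d}$ have a uniform $\delta/8$-net of log-size $O_{m,d}((L/\delta)^m)$.

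Write $h=h(0,0)+h_0$. Each approximation below changes the entries by at most $\delta/8$. Its cost is the logarithm of the number of choices.

- Round $h(0,0)$, at cost $\lesssim\log(\lambda^*/b)+\ell$.
- Round every $\rho_j$ to a grid, at cost $\lesssim_dT\ell$.
- If $K\le N$, round every $\theta_i$ and approximate $h_0$, at cost $\lesssim_dN\ell+K^2$.
- If $K>N$, approximate each $h_0(\theta_i,\cdot)$, at cost $\lesssim_dNK$.

This covers $\mathcal L$ by balls of radius $\delta/2$ at total cost $\lesssim_dT\ell+K\min(K,N)$. Choosing a point of $\mathcal L$ in each ball that meets $\mathcal L$ gives a $\delta$-net. $\square$

### 5.2 Key Enablers

The first lemma controls the errors of $\hat\Lambda$ at all scales at once.

**Lemma 5.4.** *There is a random variable $\xi\ge0$ with $\mathbb P(\xi\ge t)\le e^{-t}$ such that, for every $k\le\bar k$,*

$$\sum_{ij}H\big((|\hat\lambda_{ij}-\lambda_{ij}|-4\delta_k)_+\big)\le2(w_k+\xi).$$

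*Proof.* Fix $k$ and $B\in\mathcal N_k$. Let $A=\Lambda^{(k)}$ and

$$D_k(B)=\sum_{ij}H\big((|A_{ij}-B_{ij}|-2\delta_k)_+\big).$$

In each cell retained in Step 2, $A'_{ij}$ lies between $\lambda_{ij}$ and $B'_{ij}$. Consider the exponential of that cell's term in $Q_k(A,B)$. By (A2) and Lemma 5.1(c), its mean given $\mathcal F_{ij}$ and $S_{ij}$ is at most $1-H_{S_{ij}}(A'_{ij},B'_{ij})$. By Lemma 5.1(a,b) and (A3), its mean given $\mathcal F_{ij}$ is then at most $1-H(|A'_{ij}-B'_{ij}|)$. Conditioning cell by cell, we obtain

$$\mathbb E\exp\big(Q_k(\Lambda^{(k)},B)+D_k(B)\big)\le1.$$

Let $\xi=\max_{k,B}\,[Q_k(\Lambda^{(k)},B)+D_k(B)-w_k]_+$. Its tail bound follows from Markov's inequality and $\sum_k|\mathcal N_k|e^{-w_k}\le1$.

By construction, $\Phi(\hat\Lambda)\le\Phi(\Lambda)\le\xi$. So for every $k\le\bar k$,

$$Q_k(\hat\Lambda^{(k)},\Lambda^{(k)})\le w_k+\xi,\qquad Q_k(\Lambda^{(k)},\hat\Lambda^{(k)})+D_k(\hat\Lambda^{(k)})\le w_k+\xi.$$

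Adding these gives $D_k(\hat\Lambda^{(k)})\le2(w_k+\xi)$. The claim follows because both approximants are within $\delta_k$ of their targets and $H$ is nondecreasing. $\square$

The next three lemmas construct hard instances. In them, stocks are as in Lemma 4.2, and $\mathcal M_0\le\mathcal M$ denotes the minimax risk for that policy. The first is a form of Assouad's lemma.

**Lemma 5.5.** *Let $E_1,\dots,E_m$ be disjoint sets of cells, and let $0<a_r\le\bar a\le\lambda^*$ satisfy $|E_r|H(a_r)\le1$. Suppose that the matrix $\lambda^*-\sum_r\omega_ra_r\mathbf 1_{E_r}$ lies in $\mathcal L$ for every $\omega\in\{0,1\}^m$. Then*

$$\mathcal M_0\gtrsim(1-H(\bar a))^2\,\frac{\sum_r|E_r|a_r^2}{NT}.$$

*Proof.* Draw $\omega$ uniformly. Given all bits except $\omega_r$, the two possible laws $P_0,P_1$ of the data have Hellinger affinity $A=(1-H(a_r))^{|E_r|}$. Since $(1-x)^{1/x}\ge(1-x)/e$ on $(0,1]$, we have $A\ge(1-H(\bar a))/e$. The Bayes risk in each cell of $E_r$ is at least $\frac{a_r^2}4\sum\min(P_0,P_1)\ge a_r^2A^2/8$. Sum over the cells. $\square$

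We use the following fact twice. An $L$-Lipschitz function from a subset of $[0,1]^{2d}$ to an interval extends to the whole cube with the same constant and the same interval (McShane's extension, followed by clipping).

**Lemma 5.6 (unknown function values).** *If $\delta\le b$ and $H(\delta)\le\beta_2(\delta)$, then $\mathcal M_0\gtrsim(1-H(\delta/16))^2\delta^2$.*

*Proof.* Let $m=\lfloor16L/\delta\rfloor$ and $K'=m^d\ge K=(L/\delta)^d$. Form $\min(K',N)$ groups of stores of equal size, as large as possible. Likewise form $\min(K',T)$ groups of periods. The resulting blocks cover at least a quarter of the cells. Each block has size at most

$$\frac{NT}{\min(K,N)\min(K,T)}\le\max\Big\{1,\frac1{\beta_2(\delta)}\Big\}\le\frac1{H(\delta)}.$$

Give the store groups distinct features in the grid $\{0,1/m,\dots,1\}^d$, and give the leftover stores one further grid point. Do the same for the periods. Since $\delta/16\le L/m$, every assignment of the values $\lambda^*$ and $\lambda^*-\delta/16$ to pairs of grid points is $L$-Lipschitz. Apply Lemma 5.5 to the blocks with $a_r=\delta/16$. $\square$

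**Lemma 5.7 (unknown features).** *Let $\eta$ satisfy the constraints of (3) with $\beta_1$ in place of $\beta$, and suppose $\eta_k=0$ for $k<k'$. Then*

$$\mathcal M_0\gtrsim(1-H(\delta_{k'}/16))^2\,V,\qquad V=\sum_k\eta_k\delta_k^2.$$

*Proof.* We encode errors of different sizes in the ternary digits of each period's feature. Assume $V>0$. Set $\eta_k$ to zero whenever $\delta_k^2<V/2$. Finitely many scales remain, and they contribute at least $V/2$.

*Assigning scales to digits.* Let $u_{-1}=0$ and $u_k=N\sum_{l\le k}\eta_lH(\delta_l)$, so that $u_k\le\log_2(2L/\delta_k)$. Draw $U$ uniformly from $(0,2]$. For each $r\ge1$ with $U+2(r-1)\le\max_ku_k$, define $k(r)$ and $n_r$ by

$$u_{k(r)-1}<U+2(r-1)\le u_{k(r)},\qquad n_r=\lfloor1/H(\delta_{k(r)})\rfloor.$$

The expected number of $r$ with $k(r)=k$ is $N\eta_kH(\delta_k)/2$. Since $H\le1$, we have $n_r\ge1/(2H(\delta_{k(r)}))$. We can therefore fix $U$ such that

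$$\sum_rn_r\delta_{k(r)}^2\ge NV/8. \tag{10}$$

If $\sum_rn_r>N$, decrease the $n_r$ until their sum is $N$. Then (10) still holds, because every $\delta_{k(r)}^2\ge V/2$.

Put $a_r=\delta_{k(r)}/16$. From $2(r-1)\le\log_2(2L/\delta_{k(r)})$ we get

$$a_r\le\tfrac L2\,4^{-r}\le\tfrac L2\,3^{-r}. \tag{11}$$

*Building the matrices.* Choose disjoint groups of stores of sizes $n_r$. Given bits $\omega_{rj}$, set $\lambda_{ij}=\lambda^*-a_r\omega_{rj}$ for $i$ in group $r$, and $\lambda_{ij}=\lambda^*$ for leftover stores.

We use only the first coordinate of each feature. Set $\theta_i=2\cdot3^{-r}$ on group $r$, $\theta_i=0$ on leftover stores, and $\rho_j=\sum_r2\cdot3^{-r}\omega_{rj}$.

Suppose two periods first differ in bit $r$. Their features are then at least $3^{-r}$ apart, and by (11) their rates at any store differ by at most $\frac L23^{-r}$. The same two bounds hold between a store in group $r$ and a store that is in a later group or is left over. Hence

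$$|\lambda_{ij}-\lambda_{i'j'}|\le\tfrac L2\big(|\theta_i-\theta_{i'}|+|\rho_j-\rho_{j'}|\big),$$

and the matrix lies in $\mathcal L$. Apply Lemma 5.5 to the sets $(\text{group }r)\times\{j\}$ and use (10). $\square$

### 5.3 Proof of Lemmas 4.1 and 4.2, Theorem 4.3

Put $x=NH(b)$. Using the coordinate $\eta_0$ alone in (3) shows that

$$R\ge b^2\min(1,1/x)\ge b^2/N. \tag{12}$$

**Proof of Lemma 4.1.** Let $\Delta_{ij}=|\hat\lambda_{ij}-\lambda_{ij}|$. The *level* of a cell is the least $l\le\bar k$ with $\Delta_{ij}\ge5\delta_l$, if there is one. Let $\hat\eta_l$ be the fraction of cells of level $l$. Lemma 5.4 gives

$$NT\sum_{l\le k}\hat\eta_lH(\delta_l)\le2(w_k+\xi)\qquad(k\le\bar k). \tag{13}$$

Take expectations and use Lemma 5.3. After division by a constant depending on $d$, the vector $(\mathbb E\hat\eta_l)$, padded with zeros, is feasible in (3). The constraints with $k>\bar k$ hold because $\beta(\delta_k)$ increases with $k$. Hence $\sum_l\mathbb E\hat\eta_l\,\delta_l^2\lesssim_dR$.

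Cells of level $l\ge1$ have $\Delta_{ij}<10\delta_l$. Cells without a level have $\Delta_{ij}^2\le25b^2/N\le25R$. Let $\mathcal B$ be the event that some $\Delta_{ij}$ exceeds $(5+2\sqrt{2d})b$. Outside $\mathcal B$, cells of level $0$ have $\Delta_{ij}\lesssim_d\delta_0$. Therefore

$$MSE(\hat\Lambda)\lesssim_dR+(\lambda^*)^2\,\mathbb P(\mathcal B).$$

If $b=\lambda^*$, the event $\mathcal B$ is empty. Otherwise $b=L$, and the entries of any one matrix in $\mathcal L$ differ by at most $b\sqrt{2d}$. On $\mathcal B$ every cell then has level $0$. So (13) gives $Tx\le\alpha_dT+2\xi$ on $\mathcal B$, for a constant $\alpha_d$.

If $x\le\max(2\alpha_d,16)$, then $b^2\lesssim_dR$ by (12), which suffices. Otherwise $\mathcal B$ forces $\xi\ge Tx/4$, and

$$(\lambda^*)^2\,\mathbb P(\mathcal B)\le(\lambda^*)^2e^{-2T}e^{-Tx/8}\le b^2e^{-x/8}\le8b^2/x\le8R.\qquad\square$$

**Proof of Lemma 4.2.** We prove slightly more. If $\eta$ is feasible in (3) and vanishes for $k<k'$, then

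$$\mathcal M_0\gtrsim\kappa'^2\sum_k\eta_k\delta_k^2,\qquad\kappa'=1-H(\delta_{k'}/16). \tag{14}$$

The lemma is the case $k'=0$.

If $d\ge3$, let $k_0=k'$. If $d\le2$, let $k_0$ be the first $k\ge k'$ with $\delta_k\le\sqrt{\lambda^*}/10$. Halving $\delta\le b$ multiplies $\beta_2$ by at least $2^d$. It adds $1/N$ to $\beta_1$, and so at most doubles it. Let $m$ be the first $k\ge k_0$ with $\beta_2(\delta_k)\ge\beta_1(\delta_k)$; this inequality then persists for all $k\ge m$. Let $n$ be the first $k\ge m$ with $H(\delta_k)\le\beta_2(\delta_k)$.

*Scales $k<m$.* For $k_0\le k<m$ we have $\beta_2(\delta_k)<\beta_1(\delta_k)$. The range $k'\le k<k_0$ occurs only when $d\le2$, and there

$$\beta_2(\delta_k)\le\frac{(100L^2/\lambda^*)^d}{NT}\le\frac{10^4}N\le10^4\beta_1(\delta_k).$$

So Lemma 5.7 applies to $\eta_k\mathbf 1\{k<m\}/(10^4+1)$. It gives $\mathcal M_0\gtrsim\kappa'^2\sum_{k<m}\eta_k\delta_k^2$.

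*Scales $k\ge m$.* For $m\le k<n$, feasibility gives the first inequality in

$$\eta_k\delta_k^2\le\frac{2\beta_2(\delta_k)\delta_k^2}{H(\delta_k)}\lesssim2^{-(n-1-k)}\,\frac{\beta_2(\delta_{n-1})\delta_{n-1}^2}{H(\delta_{n-1})}\le2^{-(n-1-k)}\delta_{n-1}^2.$$

For $d\ge3$, the second inequality holds because $\beta_2(\delta_k)\delta_k^2$ at least doubles at each step and $H(\delta_k)\ge H(\delta_{n-1})$. For $d\le2$, it holds by Lemma 5.2 and because $\beta_2(\delta_k)$ at least doubles. The third uses the definition of $n$.

The scales $k\ge n$ contribute at most $\delta_n^2$. Thus $\sum_{k\ge m}\eta_k\delta_k^2\lesssim\delta_n^2$, while Lemma 5.6 gives $\mathcal M_0\gtrsim\kappa'^2\delta_n^2$. The two ranges together prove (14). $\square$

**Proof of Theorem 4.3.** Since $R\le b^2$, the two lemmas give the risk bounds. It remains to check the three terms of (4).

The first follows from $H\le p$. For the second, put $\mu=\lambda^*-b/16\ge15\lambda^*/16$. For $s\le\mu$, the atom at $s$ and (7) give $1-H_s(\mu,\lambda^*)\ge\mathbb P_\mu(Y\ge s)\ge1/20$. The third follows from Lemma 5.1(a), since $(\sqrt{\lambda^*}-\sqrt\mu)^2\le(b/16)^2/\lambda^*$. $\square$

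### 5.4 Proof of Corollaries 4.4 and 4.5

**Proof of Corollary 4.4.** The ratio $H(\delta)/(p\delta^2)$ does not depend on $p$. It tends to $I/8$ as $\delta\to0$, by Lemma 5.1(a) and dominated convergence. Fix $k_1$ such that

$$pI\delta_k^2/16\le H(\delta_k)\le pI\delta_k^2\qquad(k\ge k_1).$$

Let $\delta_*$ solve $pI\delta^2=\beta(\delta)$. It is within a factor $\sqrt2$ of the larger of the solutions of $pI\delta^2=\beta_1(\delta)$ and $pI\delta^2=\beta_2(\delta)$. Solving these shows that, for large $Np$, $\delta_*^2$ has the order of the right side of (5).

Let $n$ be the first index with $\delta_n\le\delta_*$. Then $n>k_1$ for large $Np$. The vector with $\eta_n=1$ is feasible, because $H(\delta_n)\le pI\delta_*^2=\beta(\delta_*)\le\beta(\delta_n)$. Since $H(\delta_n/16)\to0$, (14) gives $\mathcal M\gtrsim\delta_*^2$.

Conversely, take any feasible $\eta$.

- The scales $k\ge n$ contribute at most $\delta_*^2$.
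- The scales $k_1\le k<n$ contribute at most $16\beta(\delta_{n-1})/(pI)\le16\delta_*^2$.
- The scales $k<k_1$ contribute at most $b^2\beta(\delta_{k_1})/H(\delta_{k_1})=O(1/(Np))=o(\delta_*^2)$.

Thus $R\lesssim\delta_*^2\to0$, so the minimum in Lemma 4.1 is eventually attained by the $MSE$. The conditions on $T$ hold because $T\ge Np\ge n_0$. $\square$

**Proof of Corollary 4.5.** Eventually $b=L$. For fixed $\delta$ and $x$, we have $\pi_x(\lambda^*-\delta)/\pi_x(\lambda^*)\to e^\delta$. Bound $H_s$ below using the atom $s-1$, and above by the total variation distance. This shows that $NH(\delta)$ has the order of $\nu=Np(\lambda^*)^{s-1}e^{-\lambda^*}$, with constants depending on $\delta$ and $s$.

Suppose $\nu\to\infty$. Then eventually $T\ge\log(\lambda^*/b)$. For each fixed $k$,

$$R\le\delta_k^2+b^2\beta(\delta_k)/H(\delta_k)=\delta_k^2+O(1/\nu).$$

So $R\to0$, and $\mathcal M\to0$ by Lemma 4.1.

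Suppose instead that $\nu$ is bounded along a subsequence. There $R$ is bounded below by (12). Also $\kappa\to1$, and eventually $T\ge(L^2/\lambda^*)^d$. Lemma 4.2 then keeps $\mathcal M$ away from $0$. $\square$

## 6 DISCUSSION

The stock distribution and the reporting rate affect the minimax risk through the single function $H$, and the program (3) converts that function into a mean squared error. For large panels this amounts to replacing $p$ by $pI$. For smaller panels, a few large errors can dominate the risk.

Three questions remain open.

1. The optimal estimator takes exponential time. Our polynomial-time guarantee has the slower spectral rate, and we do not claim that its powers of $\lambda^*$ and $q$ are sharp. The results of [17] suggest that some computational gap is unavoidable.
2. The constants in Theorem 4.3 are not uniform when all three terms of (4) are small. That regime has high demand, nearly complete reporting, and stock almost always near or above peak demand. Corollary 4.4 still covers it for large panels.
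3. For $d\le2$, we do not know whether (3) remains sharp when $T<(L^2/\lambda^*)^d$.

## REFERENCES

[1] M. J. Amjad and D. Shah. 2017. Censored demand estimation in retail. *Proc. ACM Meas. Anal. Comput. Syst.* 1(2), Article 31.

[2] Y. Baraud, L. Birgé and M. Sart. 2017. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

[3] L. Birgé. 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

[4] S. Chatterjee. 2015. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43.

[5] S. A. Conrad. 1976. Sales data and the estimation of demand. *Operational Research Quarterly* 27.

[6] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 2014. 1-bit matrix completion. *Inf. Inference* 3.

[7] E. Donier-Meroz, A. Dalalyan, F. Kramarz, P. Choné and X. D'Haultfœuille. 2023. Graphon estimation in bipartite graphs with observable edge labels and unobservable node labels. arXiv:2304.03590.

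[8] D. Donoho and R. Liu. 1991. Geometrizing rates of convergence, II. *Ann. Statist.* 19.

[9] C. Gao, Y. Lu, Z. Ma and H. Zhou. 2016. Optimal estimation and completion of matrices with biclustering structures. *J. Mach. Learn. Res.* 17.

[10] C. Gao, Y. Lu and H. Zhou. 2015. Rate-optimal graphon estimation. *Ann. Statist.* 43.

[11] Y. Han, X. Fan, J. Zhang and Z. Zhou. 2026. Towards optimal inventory control under censored demand: a biased sample-average approximation approach. arXiv:2609.39397.

[12] P. J. Huber. 1965. A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

[13] O. Klopp, A. Tsybakov and N. Verzelen. 2017. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.

[14] A. N. Kolmogorov and V. M. Tikhomirov. 1959. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

[15] V. Koltchinskii, K. Lounici and A. Tsybakov. 2011. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

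[16] R. Kumar and O. Mouchtaki. 2026. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

[17] Y. Luo and C. Gao. 2024. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52.

[18] R. Meir and T. Zhang. 2003. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.

[19] S. Negahban and M. Wainwright. 2012. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *J. Mach. Learn. Res.* 13.

[20] T. Sadhukhan, M. Paul and R. Dwivedi. 2024. Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

[21] H. Stahl. 2013. Proof of the BMV conjecture. *Acta Math.* 211.

[22] J. Tropp. 2026. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

[23] M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. 2016. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.

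[24] J. Xu. 2018. Rates of convergence of spectral methods for graphon estimation. *ICML*.

## APPENDIX A: PROOF OF THEOREM 4.6

### A.1 A spectral bound for adapted noise

Stahl's theorem [21] states that, for symmetric matrices $A$ and $E$, there is a positive measure $\nu$ on $[\lambda_{\min}(E),\lambda_{\max}(E)]$ with $\operatorname{tr}e^{A+tE}=\int e^{ty}\,d\nu(y)$ for all real $t$. Using it for Gaussian comparison is an idea of Tropp [22], who also treats martingales. We prove the version we need.

**Lemma A.1.** *Let $Z$ be an $N\times T'$ matrix with $T'\le2N$. Suppose each entry, given the preceding ones, has moment generating function at most $e^{vt^2/2}$ for $|t|\le1/M$. Then*

$$\mathbb Ee^{\|Z\|/M}\le3N\exp\big(3\sqrt{vN}/M+v/(2M^2)\big).$$

*Proof.* Let $F(Z)=\operatorname{tr}\exp\Big(\frac1M\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}\Big)$, so that $e^{\|Z\|/M}\le F(Z)\le3Ne^{\|Z\|/M}$. By Stahl's theorem, as a function of one entry $z$, $F$ is a positive mixture of the functions $e^{tz}$ with $|t|\le1/M$. Replacing the entries by independent $N(0,v)$ variables, from last to first, therefore cannot decrease $\mathbb EF$. The Gaussian matrix has expected norm at most $\sqrt v(\sqrt N+\sqrt{T'})\le3\sqrt{vN}$. Gaussian concentration completes the proof. $\square$

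### A.2 Sufficient conditions for (6)

The function $g_k(\mu)$ increases in $\mu$ and decreases to $0$ in $k$. Comparison with a geometric series gives

$$g_{s-1}(\lambda)\le\frac{s+1}{s(s+1-\lambda)}\le2\qquad\text{for }s\ge\max(1,\lambda). \tag{15}$$

This proves case 2, and case 1 when $s\ge\lambda^*$. For $s<\lambda^*$, the probabilities $\pi_x(\lambda^*)$ increase on $x<s$. So (8) gives

$$I_s(\lambda^*)\le\frac{s\,\pi_{s-1}(\lambda^*)}{\mathbb P_{\lambda^*}(Y\ge s)}\le\frac1{g_{s-1}(\lambda^*)},$$

which completes case 1.

### A.3 The error bound

Work in one block, of width $T'\in[N,2N]$. We drop cell indices when treating a single cell. Put $Z=\psi(\lambda)$ and $D(\mu)=\Psi(\mu)-\Psi(\lambda)-Z(\mu-\lambda)$. The definition of $\psi$ can be rewritten as

$$\psi(\mu)=\sum_{k<S}\min\{1,M/r_k(\mu)\}\,\big[\mathbf 1\{Y=k\}r_k(\mu)-\mathbf 1\{Y>k\}\big].$$

Consequently,

$$\mathbb E[\psi(\mu)\mid\mathcal F,S]=\sum_{k<S}\min\{1,M/r_k(\mu)\}\,\pi_k(\lambda)\,\big(r_k(\mu)-r_k(\lambda)\big). \tag{16}$$

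**Bias.** The power series gives $0\le r_k'\le1+r_k$. For $|\mu-\lambda|\le\delta\le1$, it follows that $|r_k(\mu)-r_k(\lambda)|\le2\delta(1+r_k(\lambda))$. Moreover $\sum_k\pi_k(\lambda)(1+r_k(\lambda))=1+\lambda$, and $\psi(\mu)-\psi(\lambda)$ has the sign of $\mu-\lambda$. So (16) yields

$$\mathbb ED(\mu)\le\delta\,\mathbb E|\psi(\mu)-\psi(\lambda)|\le4p\lambda^*\delta^2. \tag{17}$$

**Curvature.** Let $k$ be the least index with $g:=g_k(\lambda)\le\Gamma$. By (6), the event $\{Y=k<S\}$ has conditional probability at least $pq\,\pi_k(\lambda)$. On this event, $|\psi(\mu)-\psi(\lambda)|\ge g|\mu-\lambda|$ for all $\mu\in[0,\lambda^*]$, because $g_k$ is increasing and $g\lambda^*\le M$.

We claim that $g\,\pi_k(\lambda)=\mathbb P_\lambda(Y>k)/\lambda\ge1/(20\lambda^*)$. If $k=0$, this quantity is $(1-e^{-\lambda})/\lambda\ge1/(2\lambda^*)$, read as $1$ at $\lambda=0$. If $k\ge1$, then $g_{k-1}(\lambda)>2$, so $k<\lambda$ by (15), and (7) applies.

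Put $\gamma=pq/(20\lambda^*)$. Using auxiliary independent uniform variables, thin each event $\{Y=k<S\}$ so that its conditional probability is exactly $\gamma/g$. These probabilities are deterministic, so the thinned events are independent across cells. Let $W$ be $g$ times the indicator of the thinned event. Then the $W_{ij}$ are independent, and

$$0\le W\le\Gamma,\qquad\mathbb EW=\gamma,\qquad D(\mu)\ge W(\mu-\lambda)^2/2. \tag{18}$$

**Noise.** Write $Z=Z^+-Z^-$, following the two terms that define $\psi$. Then $0\le Z^+\le M$ and $0\le Z^-\le OY$. By (16) they have the same conditional mean, which is at most $p\lambda^*$. Since $M\ge2\lambda^*$,

$$\mathbb E[Z^2e^{|Z|/M}\mid\mathcal F]\le eMp\lambda^*+p\,\mathbb E[Y^2e^{Y/M}]\lesssim pM\lambda^*.$$

So Lemma A.1 applies to $[Z_{ij}]$ with $v\asymp pM\lambda^*$. It also applies to $Z'=[\lambda^*\varepsilon_{ij}W_{ij}]$, where the $\varepsilon_{ij}$ are independent random signs. Indeed, these entries are bounded by $M$ and have variance at most $pM$.

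We have $\sqrt{vN}\lesssim\tau/\alpha$, $v/M^2\lesssim1$ and $\tau/M=\alpha\sqrt{Np/\Gamma}\ge\alpha\log N$. Using $y_+\le Me^{y/M}$ and taking $\alpha$ large, we obtain

$$\mathbb E(\|Z\|-\tau/2)_++\mathbb E(\|Z'\|-\tau/2)_+\lesssim MN^{-2}. \tag{19}$$

**Basic inequality.** Fix $\delta\le1$. Rounding the $\theta_i$ to a grid gives a feasible matrix $B$ with $\|B-\Lambda\|_\infty\le\delta$ and rank at most $K_\delta=(1+\sqrt dL/\delta)^d$. Let $\Delta=\tilde\Lambda-B$.

Let $\Delta_2$ be $\Delta$ projected off both the row and column spaces of $B$, and let $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2K_\delta$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and $\|B+\Delta_2\|_*=\|B\|_*+\|\Delta_2\|_*$. Hence

$$\|B\|_*-\|\tilde\Lambda\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*\le2\sqrt{2K_\delta}\,\|\Delta\|_F-\|\Delta\|_*.$$

Compare the objective (2) at $\tilde\Lambda$ and at $B$. By (18) and $(\tilde\lambda_{ij}-\lambda_{ij})^2\ge\Delta_{ij}^2/2-\delta^2$,

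$$\frac\gamma4\|\Delta\|_F^2\le2\tau\sqrt{2K_\delta}\,\|\Delta\|_F+\sum_{ij}D_{ij}(B_{ij})+\frac{\delta^2}2\sum_{ij}W_{ij}+1+\Xi_1+\Xi_2. \tag{20}$$

Here, with suprema over $\|A\|_\infty\le\lambda^*$,

$$\Xi_1=\sup_A\Big(\|Z\|-\frac\tau2\Big)\|A\|_*,\qquad\Xi_2=\sup_A\Big[\frac14\sum_{ij}(\gamma-W_{ij})A_{ij}^2-\frac\tau2\|A\|_*\Big].$$

To bound $\Xi_2$ we use the contraction principle with an offset [18]: if each $\phi_i$ is $c_i$-Lipschitz, then for any function $f$,

$$\mathbb E\sup_a\Big[f(a)+\sum_i\varepsilon_i\phi_i(a_i)\Big]\le\mathbb E\sup_a\Big[f(a)+\sum_i\varepsilon_ic_ia_i\Big].$$

Symmetrization followed by this inequality gives

$$\mathbb E\Xi_2\le\mathbb E\sup_A\Big[\frac12\sum_{ij}\varepsilon_{ij}W_{ij}A_{ij}^2-\frac\tau2\|A\|_*\Big]\le\mathbb E\sup_A\Big[\langle Z',A\rangle-\frac\tau2\|A\|_*\Big].$$

Since $\|A\|_*\le2\lambda^*N^{3/2}$, (19) now yields $1+\mathbb E\Xi_1+\mathbb E\Xi_2\lesssim M\lambda^*\le\tau^2/\gamma$.

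**Conclusion.** In (20), use $2\tau\sqrt{2K_\delta}\|\Delta\|_F\le\frac\gamma8\|\Delta\|_F^2+16\tau^2K_\delta/\gamma$. Take expectations, apply (17), and add the error $\delta^2$ of $B$. Averaging over blocks,

$$MSE(\tilde\Lambda)\lesssim\frac{\tau^2K_\delta}{\gamma^2N^2}+\frac{p\lambda^*\delta^2}\gamma\lesssim\frac{(\lambda^*)^2}q\big(K_\delta\,\zeta+\delta^2\big),\qquad\zeta=\frac{(\lambda^*)^2\Gamma}{Npq}.$$

Choose $\delta=((1+L)^d\zeta)^{1/(d+2)}$. If $\delta\le1$, then $K_\delta\,\zeta\lesssim_d\delta^2$ and the theorem follows. If $\delta>1$, the claimed bound exceeds the trivial bound $(\lambda^*)^2$. $\square$
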